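# Efficient Algorithms for Planning with Participation Constraints and Private Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal controls a Markov decision process, and an agent takes part in it only for as long as he wishes. Zhang, Cheng and Conitzer (2022b) computed her optimal policy in polynomial time when she knows the agent's rewards, and asked whether tractable cases remain under private information. We show that the problem is tractable whenever the agent's private types are *ordered by their willingness to stay*, as they are under a private value, cost or outside option. For any number of such types and any prior, we compute an exactly optimal and exactly truthful dynamic mechanism in polynomial time, with a finite or a discounted infinite horizon. The algorithm extends to auctions among many agents, and to monotone Markov types that change a bounded number of times. The order cannot be dropped: with two unordered types, the problem is PSPACE-hard for finite horizons and undecidable with discounting.

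## 1 Introduction

*What should a provider offer when only the user knows how close he is to leaving?* A streaming service has devoted viewers and casual ones, and cannot tell them apart. So it offers a menu of plans, each with its own discounts, price increases and upgrades. A user can then cheat in two steps. He picks a plan meant for someone else, enjoys its generous beginning, and cancels when it turns against him. The best moment to cancel depends on everything that has happened so far.

When there is a single kind of user, this is *planning with participation constraints* (Zhang, Cheng and Conitzer, 2022a,b). A principal commits to a policy in a Markov decision process (MDP), and must keep the agent's expected onward utility nonnegative. Optimal policies are randomized and history-dependent, yet they can be computed in polynomial time. With several kinds of users the problem becomes dynamic mechanism design, where the general exact algorithms take time exponential in the horizon. Zhang, Cheng and Conitzer (2022b) close by asking whether their techniques reach any part of that setting. We study the following form of their question:

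> *If the agent knows his type and may leave at any time, when can an optimal mechanism for an arbitrary MDP be computed efficiently?*

### 1.1 Examples of Ordered Types

Our answer rests on one condition. Types are *ordered* if, whatever the principal does, a higher type is willing to stay whenever a lower type is. Section 2.1 gives the formal definition. Write $r_i(s,a)$ for the reward of type $i$.

**Private value, cost or outside option.** Types are ordered if $r_1\le\dots\le r_K$ pointwise, since a higher type can copy a lower type's quitting rule. This covers a buyer with reward $\theta_i\cdot\mathrm{quality}(s,a)-\mathrm{price}(s,a)$, where quality is nonnegative. It also covers a worker with a private cost of effort, and a user who forgoes a private amount in each period that he stays. The dependence on the type need not be linear or satisfy increasing differences.

**Private patience.** Suppose the horizon is finite, the state records the time $t$, and $r_i=\delta_i^t\,r$ with $0<\delta_1\le\dots\le\delta_K$. These rewards need not be comparable pointwise. But type $j>i$ can reproduce the discounting of type $i$ by quitting after each step with probability $1-\delta_i/\delta_j$. So these types are ordered too.

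### 1.2 Our Results

Our main result is that *with ordered types, an optimal mechanism can be computed exactly in polynomial time* (Theorem 1). The number of types is part of the input, the prior is arbitrary, and the principal's rewards may depend on the type in any way. The mechanism is optimal among all randomized, history-dependent mechanisms with arbitrary communication. The horizon may be finite, or infinite with a common discount factor written in binary. The case of one type and a finite horizon is the main theorem of Zhang, Cheng and Conitzer (2022b).

The difficulty is that a plan must keep one type in while making itself unattractive to the other $K-1$. Dynamic programming would track a promised utility for each type, which gives a $K$-dimensional continuous state. We instead dualize the incentive constraints. This leaves a zero-sum game between the principal and a population of agents who choose when to quit. An ordered population leaves from the bottom up, so its composition moves along a single monotone path. We solve the game in one sweep along that path.

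The same sweep yields optimal auctions for the right to enter the relationship (Theorem 2). It also handles types that change privately a bounded number of times, however long the horizon (Theorem 3). Finally, two unordered types already make the problem PSPACE-hard, and undecidable with discounting (Theorem 4).

### 1.3 Related Work

The closest work is that of Zhang, Cheng and Conitzer (2022b), later extended to turn-taking games (2023). Gan and Mandal (2026) give a bicriteria approximation for onward constraints in discounted MDPs. None of these models has private information.

With private information, Papadimitriou et al. (2016) and Zhang and Conitzer (2021) give linear programs of polynomial size for a constant horizon. The latter also prove hardness of approximation for long horizons. Approximation schemes for long horizons are known when values are independent over time (Ashlagi, Daskalakis and Haghpanah, 2016), or when private information is revealed after every step (Gan et al., 2023). Both assumptions exclude a persistent hidden type.

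In economics, optimal dynamic mechanisms are characterized under regularity conditions (Courty and Li, 2000; Pavan, Segal and Toikka, 2014), which can fail when types are persistent (Battaglini and Lamba, 2019). Krähmer and Strausz (2015) study buyers who can misreport and then withdraw.

We borrow several ideas. That participation constraints make contracts ratchet goes back to Harris and Holmström (1982) and Thomas and Worrall (1988), and it underlies the one-type algorithm. Removing states in order of an index resembles the computation of Gittins indices by Varaiya, Walrand and Buyukkoc (1985). Reducing mechanism design to an unconstrained problem by the ellipsoid method follows Cai, Daskalakis and Weinberg (2012). Vectors of type-contingent continuation utilities come from Fernandes and Phelan (2000). Balaji et al. (2019) simulate computation with Bellman recursions, by a different construction from ours. Our main technical contribution is the exact solution of the game against a population of quitters.

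## 2 Preliminaries

We define the problem, show where the usual methods break, and introduce the game that the algorithm solves.

### 2.1 Problem Setup

**The environment.** There is a set $\mathcal S$ of $n$ states, including an initial state, and each state has finitely many actions. Action $a$ in state $s$ leads to $s'$ with probability $P(s,a,s')$, and with the remaining probability the process ends. Every state has an action $\mathsf{end}$, which ends the process with zero rewards.

We assume that every deterministic stationary policy ends with probability one from every state. This covers finite horizons. It also covers a discount factor $\delta$, by multiplying all transition probabilities by $\delta$. We use the following standard consequences (Bertsekas and Tsitsiklis, 1991).

- The expected duration is bounded uniformly over all policies.
- For any rewards, the optimal values are the unique solution of the Bellman equation, and the least solution of the Bellman inequalities.
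- A stationary policy is optimal from all states if and only if it uses only actions attaining the maximum in that equation. We simply call such a policy *optimal*.

**Types and utilities.** The agent has a private type $i\in[K]$, drawn once with probability $p_i>0$. His rewards are $r_i(s,a)$, and the principal's are $r_{P,i}(s,a)$. A policy $\pi$ maps the history, including the current state, to a distribution over actions. The agent sees the history and may quit before the next action is drawn, which ends the process.

For a reward function $g$, let $g^\pi(s)$ be its expected total from $s$ if the agent never quits. Let

$$U_i^\pi(s)=\sup_\tau\ \mathbb E^\pi\Big[\sum_{t<\tau}r_i(s_t,a_t)\ \Big|\ s_0=s\Big],$$

where $\tau$ ranges over stopping times. Let $C_i^\pi(s)$ be the same supremum over $\tau\ge1$. This is the value of staying, and $U_i^\pi=\max(0,C_i^\pi)$. We omit $s$ when it is the initial state. The types are **ordered** if, for every $\pi$ and $s$,

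$$\operatorname{sgn}C_1^\pi(s)\le\operatorname{sgn}C_2^\pi(s)\le\dots\le\operatorname{sgn}C_K^\pi(s).$$

**Mechanisms.** The agent reports a type $j$. The principal draws a policy from a lottery $\mu_j$, announces it, and follows it. The mechanism is *truthful* if

$$\mathbb E_{\pi\sim\mu_i}[r_i^\pi]\ \ge\ \mathbb E_{\pi\sim\mu_j}[U_i^\pi]\qquad\text{for all }i,j\in[K].\tag{1}$$

For $j=i$, this says that the onward utility of type $i$ is nonnegative after every history of positive probability. These are the participation constraints. For $j\ne i$, it rules out misreporting followed by any quitting rule. The goal is to maximize $\sum_jp_j\mathbb E_{\pi\sim\mu_j}[r_{P,j}^\pi]$ subject to (1).

Richer communication does not help. Fix any commitment by the principal and a best response for each type. Let $\pi_j$ be the policy that induces the same distribution of states and actions as the play of type $j$, with quitting recorded as $\mathsf{end}$. Type $i$ could imitate $j$ and quit at any stopping time, so $r_i^{\pi_i}\ge U_i^{\pi_j}$. Thus the menu $(\pi_1,\dots,\pi_K)$ is truthful and gives everyone the same utility. In particular, lotteries are only a convenience.

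**Encoding the input.** All numbers are rational, and $L$ is the total bit length of the input. That the types are ordered is a promise.

### 2.2 Where the Standard Approaches Break

One might impose participation on truthful agents, and check misreports only for agents who stay to the end. This gives the wrong answer.

**Example 1.** There are two equally likely types and two states. Besides $\mathsf{end}$, state 1 has an action *trial*, with rewards $(r_P,r_1,r_2)=(-1,1,1)$, which leads to state 2. State 2 has a final action *bill*, with rewards $(3,-2,0)$.

Offer trial and bill to type 2, and nothing to type 1. This passes both checks and appears to earn $1$. But type 1 will report 2, take the trial, and quit. Since he can never be billed, a truthful mechanism must give him a free trial at least as often as type 2 gets a trial. The true optimum is $1/2$.

Another approach is to add a coordinate for each type to the Pareto frontier curves of the one-type algorithm. That algorithm relies on each constraint cutting its curve at a single point, which is computed once and reused. In higher dimensions the cut is a whole face or surface, and the relevant point on it depends on the history. Discretizing it takes time exponential in $K$ and loses exactness.

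### 2.3 The Quitting Game and Ratchet Policies

Given a reward function $c$ and weights $w\in\mathbb R_{\ge0}^K$, the *quitting game* asks for

$$\Phi(c,w)=\sup_\pi\Big(c^\pi-\sum_iw_iU_i^\pi\Big).\tag{2}$$

Think of a population with mass $w_i$ of type $i$. The principal collects $c$ throughout, and pays each member his reward until he quits.

A *ratchet policy* consists of an ordered partition $Z_1,\dots,Z_q$ of $\mathcal S$, and a stationary policy $\sigma_k$ on each set $D_k=Z_k\cup\dots\cup Z_q$. At time $t$ it follows $\sigma_{k_t}$, where $k_t$ is the least index of a block containing one of $s_0,\dots,s_t$. We will show that a ratchet policy attains (2).

For a stationary policy $\sigma$ and a set $D\subseteq\mathcal S$, consider following $\sigma$ inside $D$ and playing $\mathsf{end}$ on leaving $D$. Let $x_i(\sigma,D)\in\mathbb R^D$ be the vector of total rewards of type $i$ under this policy. Let $U_i(\sigma,D)\in\mathbb R^D$ be his values with optimal quitting. The following lemma is the only place where the algorithm's analysis uses the order.

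**Lemma 1.** *Suppose the types are ordered.*

1. *If $x_i(\sigma,D)\ge0$, then $U_i(\sigma,D)=x_i(\sigma,D)$, and $x_j(\sigma,D)\ge0$ for all $j\ge i$.*
2. *If $U_i(\sigma,D)$ vanishes at $s$, then so does $U_j(\sigma,D)$ for all $j\le i$.*
3. *If $Z$ is the zero set of $U_i(\sigma,D)$, then $x_i(\sigma,D\setminus Z)\ge0$.*

*Proof.* Let $\bar P$ be the transition matrix of $\sigma$ restricted to $D$, and let $\bar r_j$ be its one-step rewards. Then $x_j$ is the unique solution of $x=\bar r_j+\bar Px$. The value of staying, $C_j$, is the unique solution of $C=\bar r_j+\bar P\max(0,C)$. So $x_j=C_j$ as soon as either vector is nonnegative.

Now $x_i\ge0$ gives $C_i\ge0$, hence $C_j\ge0$ and $x_j\ge0$ for $j\ge i$. This proves part 1. Part 2 is immediate from the order. For part 3, $U_i$ vanishes on $Z$ and satisfies $U_i=\bar r_i+\bar PU_i$ on $D\setminus Z$. So it equals $x_i(\sigma,D\setminus Z)$ there. ∎

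## 3 Our Algorithm and Analysis

**Theorem 1.** *If the types are ordered, an optimal truthful mechanism can be computed exactly in time $\mathrm{poly}(L)$. Its lotteries use at most $K^2+K$ policies in total, all of them ratchet policies.*

We describe the algorithm first, and prove the theorem in Section 3.4.

### 3.1 Overview of the Algorithm

**From mechanisms to the quitting game.** The design problem is a linear program in the probabilities $\mu_j(\pi)$. With multipliers $\lambda_{ij}\ge0$ for (1), its dual minimizes $\sum_j\beta_j$ subject to

$$\beta_j\ \ge\ p_jr_{P,j}^\pi+\Big(\sum_l\lambda_{jl}\Big)r_j^\pi-\sum_i\lambda_{ij}U_i^\pi\qquad\text{for all }j\text{ and }\pi.\tag{3}$$

There are only $K^2+K$ variables. For each $j$, finding the most violated constraint is a quitting game, with $c=p_jr_{P,j}+(\sum_l\lambda_{jl})r_j$ and $w_i=\lambda_{ij}$. So it suffices to solve (2).

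**Sweeping the population.** We start with an empty population and add mass gradually, highest type first. While type $i$ is being added, the masses present are

$$m(i,y)=(0,\dots,0,y,w_{i+1},\dots,w_K),\qquad 0\le y\le w_i,$$

with $y$ in position $i$. Note that $m(K,0)=0$, $m(i,w_i)=m(i-1,0)$ and $m(1,w_1)=w$.

As soon as the newest member gains nothing by staying in a state, we *freeze* that state. Everyone added later will quit on reaching it, so its value never changes again.

Let $D$ be the set of unfrozen states, and $v_s$ the value of a frozen state $s$. Let $\mathcal M(m)$ be the ordinary MDP on $D$ with rewards

$$g_m=c-\sum_lm_lr_l,$$

in which reaching a frozen state $s$ ends the process with reward $v_s$. For the current $i$, let $H_s(y)$ be the optimal value of $s\in D$ in $\mathcal M(m(i,y))$. The value of a fixed $\sigma$ is affine in $y$, with slope $-x_i(\sigma,D)(s)$. Hence $H_s$ is convex and piecewise linear. We increase $y$ until some $H_s$ is about to rise, which signals that type $i$ is about to lose by staying.

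**Freezing.** The operation $\mathrm{Freeze}(Z,\sigma,m)$ does nothing if $Z$ is empty. Otherwise it sets $v_s$, for each $s\in Z$, to the value of $\sigma$ from $s$ in $\mathcal M(m)$. It then appends the block $(Z,\sigma,m)$ to the output and removes $Z$ from $D$.

**Balancing.** Making the newest member exactly indifferent requires randomization. The operation $\mathrm{Balance}(\sigma^+,\sigma^-)$ takes two deterministic policies, where $x_i(\sigma^+,D)\ge0$ and $x_i(\sigma^-,D)$ has a negative coordinate.

Switch the states from $\sigma^+$ to $\sigma^-$ one at a time, and stop at the first switch that makes some coordinate of $x_i$ negative. Make this last switch only with probability $\rho$, independently at each visit. Only one row of the linear system for $x_i$ depends on $\rho$. By Cramer's rule, each coordinate is therefore an affine function of $\rho$ divided by a positive determinant.

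Return the policy with the largest $\rho\in[0,1]$ for which $x_i\ge0$. Since $\rho<1$, some coordinate of $x_i$ is zero.

**Algorithm 1** (solving the quitting game).

1. Let $D\leftarrow\mathcal S$, and let $\sigma$ be a deterministic optimal policy of $\mathcal M(0)$.
2. For $i=K,K-1,\dots,1$, set $y\leftarrow0$ and repeat:
   - (a) Let $Z$ be the zero set of $U_i(\sigma,D)$, and call $\mathrm{Freeze}(Z,\sigma,m(i,y))$. If $D$ is now empty, go to step 3.
   - (b) For each $s\in D$, find the largest minimizer of $H_s$ on $[y,w_i]$. Replace $y$ by the least of these numbers.
   - (c) Among the optimal policies of $\mathcal M(m(i,y))$, find deterministic policies $\sigma^+$ and $\sigma^-$ that respectively maximize and minimize $x_i(\cdot,D)$ in every coordinate.
   - (d) If $y=w_i$, set $\sigma\leftarrow\sigma^+$ and move to the next $i$. Otherwise set $\sigma\leftarrow\mathrm{Balance}(\sigma^+,\sigma^-)$.
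3. Call $\mathrm{Freeze}(D,\sigma,w)$. Return the ratchet policy given by the blocks $(Z_k,\sigma_k,m^k)$, numbered in order of creation.

Step (c) solves two ordinary MDPs, with rewards $r_i$ and $-r_i$, on the actions that attain the Bellman maximum in $\mathcal M(m(i,y))$. Lemma 3 below shows that step 2 makes at most $n+K$ iterations in total.

### 3.2 Handling Numerical Issues

Each iteration feeds its results into the next, so we must check that the numbers stay short. The ellipsoid method also needs the bit length of the output policy to be independent of the query $(c,w)$.

**Lemma 2.** *Algorithm 1 runs in time polynomial in $L$ and the bit length of $(c,w)$. Its output lies in a finite set $\mathcal R$ of ratchet policies that does not depend on $(c,w)$ and contains the policy that always plays $\mathsf{end}$. For $\pi\in\mathcal R$, the numbers $r_i^\pi$, $r_{P,i}^\pi$ and $U_i^\pi$ can be computed in time $\mathrm{poly}(L)$.*

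*Proof.* Every policy $\sigma$ in the algorithm is deterministic or an output of Balance. The probability $\rho$ is the root of an affine function whose coefficients are determinants formed from $P$ and $r_i$. So all probabilities have at most $B=\mathrm{poly}(L)$ bits. Let $\mathcal R$ consist of all ratchet policies with this property. Each induces a Markov chain on at most $n^2$ pairs $(k,s)$. Total rewards on this chain are found from a linear system, and optimal stopping values from a linear program.

For step (b), consider the polyhedron in variables $(h,y')$ defined by $y\le y'\le w_i$ and, for all $s\in D$ and all actions $a$,

$$h_s-\sum_{s'\in D}P(s,a,s')h_{s'}+y'r_i(s,a)\ \ge\ g_{m(i,0)}(s,a)+\sum_{s'\notin D}P(s,a,s')v_{s'}.$$

For fixed $y'$, its least element is $H(y')$. Minimizing $h_s$ and then maximizing $y'$ therefore gives the largest minimizer of $H_s$. The polyhedron contains no line, so this optimum is attained at a vertex.

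The constraint matrix involves only $P$ and $r_i$. By Cramer's rule, the new $y$ is a linear combination of the entries of $c$, $w$, $v$ and the old $y$, with coefficients of $\mathrm{poly}(L)$ bits. The same holds for each new $v_s$. One iteration thus multiplies a common denominator of these numbers, and a bound on their magnitude, by at most $2^{\mathrm{poly}(L)}$. Their lengths remain polynomial over $n+K$ iterations. All other steps are linear systems or ordinary MDPs. ∎

These bounds on bit lengths depend on $n$, $K$ and the lengths of individual input numbers. They do not depend on the number of actions.

### 3.3 Remarks and Extensions

**Structure of optimal mechanisms.** After the initial lottery, the principal remembers a single number $k_t\in[n]$, however many types there are. It never increases, and it depends only on the set of states visited so far. Each $\sigma_k$ randomizes in at most one state, between two actions.

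**Auctions.** Suppose several bidders compete and the principal can contract with at most one. Each bidder has his own environment and his own ordered types, drawn independently of the others. The winner may quit at any time. Truthfulness is required in expectation over the other bidders' types.

**Theorem 2.** *An optimal truthful auction can be computed exactly in time polynomial in the total input length.*

The proof shows that the value of a quitting game takes the place of the virtual value of Myerson (1981).

**Types that change.** Suppose the states are divided into $d$ stages, and ordinary actions stay within a stage. An *exit* action $e$ has zero rewards and leads to a state $s_e$ of the next stage. It privately replaces the agent's type $i$ by a draw from $Q_e(i,\cdot)$, after which he reports again. Rewards depend on the current type.

Call the environment *monotone* if $r_1\le\dots\le r_K$ and each $Q_e(i+1,\cdot)$ stochastically dominates $Q_e(i,\cdot)$. For instance, a user may sign up with an estimate of his value and learn the true value after a trial.

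**Theorem 3.** *For every fixed $d$, an optimal mechanism for a monotone $d$-stage environment can be computed exactly, and executed, in polynomial time.*

In monotone environments, then, a bound on the number of private signals can replace the bound on the horizon that earlier exact algorithms need. Both theorems are proved in Section 3.5.

### 3.4 Proof of Theorem 1

We first establish four properties of the blocks, and then show that they certify optimality. Let $\mathcal M_k$ denote $\mathcal M(m^k)$ just before block $k$ is frozen, when $D=D_k$.

**Lemma 3.** *Algorithm 1 is well defined and makes at most $n+K$ iterations. Its blocks satisfy the following.*

- **(A)** $0\le m^1\le\dots\le m^q\le w$.
- **(B)** *The policy $\sigma_k$ is optimal in $\mathcal M_k$, and $v_s$ is its value for $s\in Z_k$.*
- **(C)** *If $m^k_l>0$, then $x_l(\sigma_k,D_k)\ge0$.*
- **(D)** *If $m_l^k<w_l$, then $U_l(\sigma_k,D_k)$ vanishes on $Z_k$.*

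*Proof.* Property (A) holds because the masses only grow. In step (a), $m_l<w_l$ implies $l\le i$, so (D) follows from Lemma 1(2). In step 3, (D) is vacuous.

For (B) and (C) we prove an invariant. Whenever $\mathrm{Freeze}(\cdot,\sigma,m)$ is called, $\sigma$ is optimal in $\mathcal M(m)$, and $x_l(\sigma,D)\ge0$ for all $l$ with $m_l>0$. This holds at the first call, where $m=0$.

Suppose it holds at some execution of step (a). The newly frozen states keep their optimal values, so the Bellman equation still holds on the remaining states. Hence $\sigma$ remains optimal there. By Lemma 1(3), we now have $x_i(\sigma,D)\ge0$.

We claim that $x_i(\sigma^+,D)\ge0$ in step (c). It suffices to exhibit one optimal policy with $x_i\ge0$. If step (b) leaves $y$ unchanged, take $\sigma$.

Otherwise, by convexity, every $H_s$ is nonincreasing between the old and the new $y$. There are finitely many deterministic policies, and each is optimal on a closed, possibly empty, interval of parameters. So one of them is optimal on $[y-\eta,y]$ for some $\eta>0$. Its slopes $-x_i$ are those of $H$ on this interval, so they are nonpositive. This proves the claim.

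If $y=w_i$, the next call uses $\sigma^+$ and the masses $m(i,w_i)$. Only types $l\ge i$ have positive mass, so Lemma 1(1) gives the invariant.

If $y<w_i$, some $H_s$ has positive slope just to the right of $y$. A deterministic policy that is optimal on a short interval $[y,y+\eta]$ then has $x_i(s)<0$, and hence so does $\sigma^-$. Thus Balance applies. Its output uses only actions of $\sigma^+$ and $\sigma^-$, so it is optimal. It has $x_i\ge0$, so Lemma 1(1) again gives the invariant.

In this last case, $U_i=x_i$ has a zero coordinate, so the next step (a) freezes a state. Every iteration therefore either finishes a type or causes a state to be frozen. ∎

**Lemma 4.** *A ratchet policy $\pi^*$ satisfying (A)–(D) attains the supremum in (2) over all policies.*

*Proof.* The index $k_t$ is a function of the history, so for every policy $\pi$ we may define

$$G(\pi)=\mathbb E^\pi\Big[\sum_tg_{m^{k_t}}(s_t,a_t)\Big].$$

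We prove that

$$c^\pi-\sum_lw_lU_l^\pi\ \le\ G(\pi)\ \le\ G(\pi^*)\ =\ c^{\pi^*}-\sum_lw_lU_l^{\pi^*}.\tag{4}$$

*The first inequality.* Draw $\xi$ uniformly from $(0,1)$, independently of the process. For each $l$ with $w_l>0$, let $\tau_l$ be the first time at which $m_l^{k_t}\le\xi w_l$. By (A), $m_l^{k_t}$ is nonincreasing in $t$. So, given the path, the event $t<\tau_l$ has probability $m_l^{k_t}/w_l$. Therefore

$$G(\pi)=c^\pi-\sum_{l:\,w_l>0}w_l\,\mathbb E^\pi\Big[\sum_{t<\tau_l}r_l(s_t,a_t)\Big].\tag{5}$$

Each expectation is at most $U_l^\pi$.

*The second inequality.* The quantity $G$ is the total reward in an ordinary MDP on pairs $(k,s)$ with $s\in D_k$. Assign to $(k,s)$ the optimal value of $s$ in $\mathcal M_k$. A transition out of $D_k$ leads to a pair $(k',s')$ with $k'<k$ and $s'\in Z_{k'}$. By (B), this pair is assigned $v_{s'}$, which is also its terminal reward in $\mathcal M_k$. So the assignment solves the Bellman equation. Again by (B), $\pi^*$ uses only maximizing actions.

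*The equality.* By (5), it suffices to show that for each fixed $\xi$, the rule $\tau_l$ is optimal against $\pi^*$.

Call the times with $k_t=k$ *phase $k$*. If this phase occurs, it starts in $Z_k$ and follows $\sigma_k$ until the process leaves $D_k$ or ends. The rule $\tau_l$ collects all rewards in the phases with $m_l^k>\xi w_l$, and none in the other phases. We compare it with an arbitrary stopping time $\tau$, one phase at a time.

- If $m^k_l\le\xi w_l$, then $m^k_l<w_l$. By (D), given the history at the start of the phase, $\tau$ collects an expected reward of at most $0$ in it.
- If $m^k_l>\xi w_l$, then $m^k_l>0$. The rule $\tau$ omits a final segment of the phase, possibly empty, which begins at a stopping time. Given the history at that time, the segment's expected reward is a coordinate of $x_l(\sigma_k,D_k)$. By (C), it is nonnegative.

Summing over the phases, $\tau$ earns no more than $\tau_l$. This proves (4). ∎

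We use the ellipsoid method in the following form (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.9 and Lemma 6.5.15). Suppose a linear program has a finite optimum, polynomially many variables, constraints of polynomial bit length, and a polynomial-time separation oracle. Then an optimal solution, and a basic optimal solution of its dual, can be found in polynomial time.

*Proof of Theorem 1.* Let (P) be the design problem with lotteries restricted to $\mathcal R$. It is a finite linear program with a bounded feasible region. It is feasible, because always playing $\mathsf{end}$ is truthful. Its dual is (3) with $\pi$ restricted to $\mathcal R$.

By Lemmas 2–4, the dual constraints have polynomial bit length, and $K$ runs of Algorithm 1 separate them. So in polynomial time we obtain an optimal $(\lambda,\beta)$, and an optimal solution of (P) with at most $K^2+K$ nonzero entries. The latter is a truthful mechanism of value $\sum_j\beta_j$.

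By Lemmas 2–4, the right side of (3) attains its maximum over *all* policies inside $\mathcal R$. Hence $(\lambda,\beta)$ satisfies (3) for every policy. Take any truthful mechanism $\mu$, average (3) over $\mu_j$, and sum over $j$:

$$\sum_j\beta_j\ \ge\ \sum_jp_j\mathbb E_{\mu_j}[r_{P,j}^\pi]+\sum_{i,j}\lambda_{ij}\big(\mathbb E_{\mu_i}[r_i^\pi]-\mathbb E_{\mu_j}[U_i^\pi]\big).$$

The last sum is nonnegative by (1). So no truthful mechanism does better. ∎

### 3.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* In any auction, let $z_{bj}$ be the probability that bidder $b$ wins when he acts as type $j$. Let $\pi_{bj}$ be the policy induced conditional on his winning. By independence, neither depends on his true type. The argument of Section 2.1 gives the constraints (1) for each bidder, with the two sides multiplied by $z_{bi}$ and $z_{bj}$.

Fix multipliers for these constraints. Let $\varphi_{bj}$ be the maximum of the right side of (3) for bidder $b$ and report $j$, divided by the prior probability $p_{bj}$. The Lagrangian of any auction is at most

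$$\sum_{b,j}p_{bj}z_{bj}\varphi_{bj}\ \le\ \mathbb E\Big[\max\big(0,\max_b\varphi_{b,j_b}\big)\Big],\tag{6}$$

where $j_b$ is the random type of bidder $b$.

A *priority rule* ranks all pairs $(b,j)$ together with the option "nobody", and attaches to each pair a policy from that bidder's set $\mathcal R$. It selects the highest-ranked option among "nobody" and the reported pairs. Under such a rule, each $z_{bj}$ is zero or a product, over the other bidders, of sums of prior probabilities. So it can be computed in polynomial time.

Consider the linear program over lotteries on priority rules, drawn after the reports. It has polynomially many constraints and coefficients of polynomial length, and it is feasible. Algorithm 1 computes every $\varphi_{bj}$ and a policy attaining it. Ranking by $\varphi$, with "nobody" at $0$, attains the bound (6). This separates the dual program, and shows that every feasible dual solution bounds the value of every truthful auction. The rest is as in Theorem 1. ∎

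*Proof of Theorem 3.* Let $s$ be a state at which a stage begins. Fix a mechanism starting at $s$ and a best response for each current type $i$. Let $u_i$ and $b_i$ be the resulting utilities of the principal and the agent. Let $X_s\subseteq\mathbb R^{2K}$ be the set of all vectors $(u,b)$ obtained in this way. We prove three claims by backward induction on the stage.

1. $X_s$ is a polytope whose vertices have polynomial bit length.
2. Every point of $X_s$ has $b_1\le\dots\le b_K$.
3. Any linear function can be maximized over $X_s$ in polynomial time, along with a mechanism attaining the maximum.

After an exit $e$, the agent faces a continuation mechanism and responds optimally according to his new type, whatever he reported earlier. So choosing a continuation amounts to choosing a point of $X_{s_e}$, or equivalently a lottery over its vertices.

We may therefore replace $e$ by one terminal action for each vertex $(u,b)$ of $X_{s_e}$, with rewards $r_{P,i}=(Q_eu)_i$ and $r_i=(Q_eb)_i$. By claim 2 and stochastic dominance, $r_i$ is still nondecreasing in $i$. The current stage has become an environment with fixed, ordered types. In the last stage there is nothing to replace.

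The proof of Theorem 1 applies to every linear objective in $(u,b)$, because the principal's rewards there are arbitrary. Thus $X_s$ contains the image of the feasible region of (P) and has the same maximum in every direction. The two sets are therefore equal. The bit bounds of Lemma 2 do not depend on the number of actions, so basic solutions of (P) have polynomial length. This gives claim 1. Claim 2 follows from $b_{i+1}\ge\mathbb E_{\mu_i}[U_{i+1}^\pi]\ge b_i$.

For claim 3, the new actions cannot be listed, since there may be exponentially many. But Algorithm 1 accesses the action sets only to solve linear programs with one constraint per action, and to select maximizing actions. Every reward it uses is a linear function of $(u,b)$. So each separation or selection takes one optimization over each $X_{s_e}$.

Step (c) needs lexicographic optimization, and we always want a vertex as the answer. By claim 1, both are achieved by a perturbation of the objective with polynomial bit length that makes the maximizer unique. The recursive call then also returns a mechanism realizing that vertex. Each stage raises the running time to at most a constant power, and $d$ is fixed. ∎

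## 4 Hardness without the Order

**Theorem 4.** *Suppose there are two equally likely types, not necessarily ordered, and the principal's rewards do not depend on the type. Deciding whether her optimal utility is at least a given rational number is PSPACE-hard for finite horizons. It is undecidable for discount factor $1/2$.*

Unordered types can take turns leaving, and this lets the departed masses store and update a number. We reduce the quitting game to mechanism design, build such a register inside the game, and then program it.

Throughout this section, $w=(1,1)$ and $c$ vanishes on $\mathsf{end}$. The transition probabilities of each action sum to at most $1/2$. Adding an absorbing state with zero rewards turns such an environment into one with discount factor $1/2$.

**Lemma 5.** *Given such a quitting game with value $\Phi$, one can construct in polynomial time a number $\Lambda$ and an instance as in Theorem 4 whose optimal utility is $(3\Lambda+\Phi)/4$. The construction preserves acyclicity.*

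*Proof.* Let $\Lambda>0$ bound the expected totals of $|c|$, $|r_1|$ and $|r_2|$ under all policies and from all states. Give each action a *plain* copy and a *paid* copy, with rewards for the principal and the two types equal to

$$(c-r_1,\ r_1,\ r_2)\qquad\text{and}\qquad(c-r_1-\Lambda,\ r_1+\Lambda,\ r_2).$$

Add a side state with terminal actions $(3\Lambda,-1,0)$ and $(2\Lambda,-1,\Lambda)$. Add a new initial state with two zero-reward actions. With probability $1/2$, one leads to the old initial state and the other to the side state. Both new states also have $\mathsf{end}$. Below we omit the common factor $1/2$.

Let $(\pi_1,\pi_2)$ be a truthful menu. The utilities of the principal and type 2 always sum to at most $3\Lambda$. So she earns at most $3\Lambda-U_2^{\pi_1}$ from type 2.

Participation forces $\pi_1$ to play $\mathsf{end}$ in the side state. Elsewhere, the rewards of the principal and type 1 sum to $c$. So she earns $c^{\pi_1}-U_1^{\pi_1}$ from type 1. Erasing the distinction between the copies preserves $c$ and cannot raise $U_1$ or $U_2$. Since also $\Phi\ge0$, her two earnings sum to at most $3\Lambda+\Phi$.

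Conversely, take any policy $\pi$ of the game. Let $C_1(h)$ be type 1's value of staying at history $h$. For report 1, follow $\pi$, using the paid copy at $h$ with probability $\max(0,-C_1(h))/\Lambda$, by an independent coin. Then $\max(0,C_1(h))$ satisfies the recursion for type 1's onward utility, so it is that utility. He therefore participates, and the principal earns $c^\pi-U_1^\pi$.

The coins reveal nothing about the future of $\pi$, so this plan is still worth $U_2^\pi\in[0,\Lambda]$ to type 2. For report 2, give him exactly this amount in the side state, where type 1 would quit. The menu is truthful, and the two earnings sum to $3\Lambda+c^\pi-U_1^\pi-U_2^\pi$. ∎

For $z\in[0,1]^2$, let $V_s(z)$ be the value of the quitting game from $s$ with weights $(1-z_1,1-z_2)$. Put

$$\ell_{s,a}(z)=c(s,a)-\sum_i(1-z_i)r_i(s,a).$$

By choosing the rewards, we can make $\ell_{s,a}$ any affine function.

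**Lemma 6.** *The functions $V_s$ are the unique bounded solution of*

$$V_s(z)=\min_{z\le z'\le(1,1)}\ \max_a\Big[\ell_{s,a}(z')+\sum_{s'}P(s,a,s')V_{s'}(z')\Big].\tag{7}$$

*Proof.* Since $U_i=\max(0,C_i)$,

$$V_s(z)=\sup_\pi\ \min_{z\le z'\le(1,1)}\Big[c^\pi(s)-\sum_i(1-z_i')C_i^\pi(s)\Big].$$

A secret lottery over two policies averages $c^\pi$ and gives at most the average of each $C_i^\pi$. So the vectors dominated by some $(c^\pi,-C_1^\pi,-C_2^\pi)$ form a convex set. The range of $z'$ is compact and convex, so the minimax theorem lets us exchange $\sup$ and $\min$.

Expanding the first step and optimizing each continuation separately gives (7). Its right side is a contraction in the supremum norm, which gives uniqueness. ∎

A *register program* is a finite set of labels $\nu$, each with a nonempty finite list of options. An option has an affine function $\ell$ and a possibly empty list of calls $(\gamma,\nu',f)$. Here $\gamma>0$ is a weight, $\nu'$ is a label, and $f$ is affine. On $[0,1]$ we require $|\ell|,|\ell'|\le1$ and $|f|,|f'|\le9$. The weights of each option sum to at most $10^{-3}$.

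**Lemma 7.** *Given a register program and a label $\nu_0$, one can construct in polynomial time a quitting game of value $Y_{\nu_0}(0)+12$. Here the $Y_\nu:[0,1]\to[-12,12]$ are functions that satisfy*

$$Y_\nu(x)=\max_{\text{options of }\nu}\Big[\ell(x)+\sum_{\text{calls}}\gamma\,Y_{\nu'}(f(x))\Big]\tag{8}$$

*whenever $x\le f(x)\le1$ for all calls of $\nu$. The game is acyclic if the program is.*

*Proof.* We create three kinds of states, each with a vector $\kappa_s$.

- Each label is a state, with $\kappa=(10,10)$. It has one action per option, with payoff $\ell(z_1)$. For each call $(\gamma,\nu',f)$, this action leads with probability $100\gamma$ to a state $A$ belonging to that call.
- State $A$ has $\kappa=(10,0)$ and payoff $|z_2-f(z_1)|$. It leads with probability $1/10$ to a state $B$ belonging to the same call.
- State $B$ has $\kappa=(0,10)$ and payoff $|z_1-z_2|$. It leads with probability $1/10$ to $\nu'$.

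Each absolute value stands for two actions with opposite affine payoffs and the same transitions. Write $\hat\ell_{s,a}$ for these payoffs, and consider the system

$$X_s(z)=\min_{z\le z'\le(1,1)}\big[\kappa_s\cdot(z'-z)+G_s(z')\big],\qquad G_s=\max_a\Big[\hat\ell_{s,a}+\sum_{s'}P(s,a,s')X_{s'}\Big].$$

Its right side is a contraction. Suppose all $X_{s'}$ are bounded by $12$ in absolute value and are $10$-Lipschitz in each coordinate. Then so is $G_s$, because the payoffs are bounded by $10$ and are $9$-Lipschitz. The minimization preserves both properties: when $z$ is shifted, shift the minimizer by the same amount and truncate it at $1$. Hence the unique bounded solution has both properties.

It follows that a coordinate with $\kappa$-entry $10$ need never be raised. Moreover, the continuation terms at $A$ and $B$ are $1$-Lipschitz. So it is optimal to make the absolute value zero when this is feasible. If $x\le f(x)\le1$, we get

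$$X_A(x,x)=\tfrac1{10}X_B(x,f(x))=\tfrac1{100}X_{\nu'}(f(x),f(x)).$$

Thus $Y_\nu(x)=X_\nu(x,x)$ satisfies (8).

Finally, let $\psi_s(z)=\kappa_s\cdot z+12$, and choose the rewards so that

$$\ell_{s,a}=\hat\ell_{s,a}+\psi_s-\sum_{s'}P(s,a,s')\psi_{s'}.$$

Then $X_s+\psi_s$ solves (7), with inner maximum $G_s+\psi_s\ge0$. Adding the action $\mathsf{end}$ therefore changes nothing. By Lemma 6, $V_s=X_s+\psi_s$. ∎

*Proof of Theorem 4.* By Lemmas 5 and 7, it suffices to prove hardness of deciding whether $Y_{\nu_0}(0)$ is at least a given rational number.

**Finite horizon.** In a subset-sum game, two players alternately pick one number from each of $N$ given pairs of natural numbers, in order. The second player wins if the sum equals a target $T$. Deciding the winner is PSPACE-complete (Fearnley and Jurdziński, 2015).

Scale the numbers so that all of them, together with $T$, sum to at most $1/3$. Let $\gamma=10^{-3}$. Label $\nu_N$ has one option, with $\ell(x)=2Tx-T^2$ and no calls. For each number $a$ in pair $k$, form the expression

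$$\gamma\,Y_{\nu_k}(x+a)-\gamma^{N-k+1}(2ax+a^2).$$

Label $\nu_{k-1}$ takes the maximum of the two expressions if the second player moves, and their average otherwise.

By backward induction, $Y_{\nu_k}(x)=\gamma^{N-k}(x^2-E_k(x))$ at every reachable partial sum $x$. Here $E_k(x)$ is the least expected squared distance of the final sum from $T$ that the second player can achieve against uniformly random play. So $Y_{\nu_0}(0)\ge0$ if and only if the second player wins.

**Discounting.** Take a Turing machine started at cell $0$ of a blank two-way tape. We may assume that if it halts, it does so at cell $0$ and stays there. The *content* of a cell is its symbol, together with the machine's state if the head is there. The content of cell $j$ at time $t\ge1$ is a fixed function $F$ of the contents of cells $j-1$, $j$ and $j+1$ at time $t-1$.

Encode cell $j$ at time $t$ by

$$u(t,j)=u_0\,6^{-t}(2/3)^j,\qquad u_0=1/200.$$

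This encoding is injective. The three predecessors of the cell with code $u$ have codes $9u$, $6u$ and $4u$.

Take a label for each possible content, and two more labels, Left and Right. Consider the following axioms and rules for deriving statements $\nu(u)$.

- The initial content of cell $0$ holds at $u(0,0)$.
- Right holds at $u(0,1)$ and $u(0,2)$, and Right$(9u)$ implies Right$(u)$.
- Left holds at $u(0,-1)$ and $u(0,-2)$, and Left$(4u)$ implies Left$(u)$.
- Each axiom or rule concluding Left or Right has a copy concluding the blank content.
- For all contents $\alpha,\beta,\chi$, the premises $\alpha(9u)$, $\beta(6u)$ and $\chi(4u)$ imply $F(\alpha,\beta,\chi)(u)$.

Left and Right describe the cells with $|j|\in\{t+1,t+2\}$, which are blank. By induction on derivations, a content is derivable only at the code of a cell that has this content. By induction on $t$, the true content is derivable at $u(t,j)$ whenever $|j|\le t+2$.

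Add a label Run, with a copy of every axiom and rule concluding a content that does not include the halting state. The machine runs forever if and only if Run$(u(t,0))$ is derivable for every $t\ge0$.

We now turn this system into a register program. For these labels we write the register as $x=(1+u)/2$ and use $u$ as the coordinate. Let $b(u)=(18u)^5$.

- An axiom at $u^*$ becomes an option with no calls, whose $\ell$ is the tangent to $b$ at $u^*$.
- A rule with $k$ premises becomes an option with $\ell=0$. Each premise $\nu'(\rho u)$ gives a call to $\nu'$ with map $u\mapsto\rho u$ and weight $\rho^{-5}/k$.

The required bounds hold because $u^*\le9u_0/4$, $b'(9u_0/4)<0.16$, $\rho\in\{4,6,9\}$ and $4^{-5}<10^{-3}$.

We claim that for $u\in(0,1]$, the gap $e_\nu(u)=b(u)-Y_\nu(u)$ is nonnegative, and is zero exactly when $\nu(u)$ is derivable. If $u>1/9$, then $b(u)>12$ and nothing is derivable, so the claim holds.

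If $u\le1/9$, then (8) applies, and $e_\nu(u)$ is a minimum over options. An axiom contributes the gap between $b$ and its tangent. By strict convexity this is nonnegative, and zero only at $u^*$. Since $b(\rho u)=\rho^5b(u)$, a rule contributes $\sum(\rho^{-5}/k)\,e_{\nu'}(\rho u)$. The claim follows by induction on $\lceil\log_4(1/u)\rceil$.

Finally, give $\nu_0$ a single option with $\ell=0$ and two calls of weight $\gamma=1/2000$. In the original coordinate $x$, one calls $\nu_0$ with $f(x)=x/6+5/12$. The other calls Run with $f(x)=1/2+u_0(1/2-x)$.

Starting from $0$, the first map generates the points $x_t=(1-6^{-t})/2$. The second sends $x_t$ to the register value with coordinate $u(t,0)$. Equation (8) applies at every $x_t$, so

$$Y_{\nu_0}(0)=\sum_{t\ge0}\gamma^{t+1}\,Y_{\mathrm{Run}}(u(t,0))\ \le\ \frac{\gamma\,b(u_0)}{1-\gamma\,6^{-5}}.$$

Equality holds if and only if the machine runs forever. ∎

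## 5 Future Research

The running time in Theorem 3 is polynomial only for fixed $d$. It would be useful to identify type processes with unboundedly many private signals that still admit exact algorithms.

Our infinite-horizon results assume a common discount factor. With unequal factors, the relative weights of the principal and the agent drift over time, so a frozen state no longer has a fixed value. Private patience with an infinite horizon raises the same difficulty.

Finally, the outer problem is solved by the ellipsoid method. Algorithm 1 can also serve as the pricing step of column generation, but we have no bound on the number of rounds that this needs. A combinatorial procedure for the multipliers, analogous to ironing in static auctions, would be of interest.
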